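# Low-Degree Decoding of Irregular MacKay–Neal Codes and the Spinodal Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief propagation (BP) decoding of MacKay–Neal codes fails at a spinodal point, which can lie far below the threshold of optimal decoding. We prove that this barrier also holds for estimators that are low-degree polynomials in the syndrome and depend arbitrarily on the code. We consider the binary symmetric channel and random constructions with regular checks and bounded, possibly irregular, bit degrees. For every $\varepsilon>0$ there is $c>0$ such that, for messages of length $N\to\infty$, polynomials of degree $N^c$ have mean-square error at least that of BP helped by a fraction $\varepsilon$ of revealed bits. The help can be removed under a nondegeneracy condition, which holds for all regular and almost all irregular constructions. For these constructions and all but countably many message biases, the spinodal point is the exact threshold for polynomials of small polynomial degree. For almost every bias and noise level, the least error at any growing degree $N^{o(1)}$ is that of BP.

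## 1. Introduction

A MacKay–Neal (MN) code [1] is specified by two sparse matrices, one acting on the message and one on the noise. The receiver must recover both vectors from a syndrome. The replica method predicts that optimal decoding can reach Shannon's limit at fixed degrees [2], and Kasai has proved this for a family of regular codes [3]. Practical decoding by belief propagation stops much earlier.

Vicente, Saad and Kabashima [4] studied this gap for irregular constructions and biased messages. They identified the practical threshold with the *spinodal point* $f_s$, the noise level at which a suboptimal solution of the mean-field equations appears. They showed that irregularity can raise $f_s$, and proposed a search for alternatives to BP. Franz *et al* [5] argued on physical grounds that such barriers are largely independent of the algorithm. Migliorini and Saad [6] left open whether a modified decoder could pass them.

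Rigorous progress has mostly come from changing the code, either by spatial coupling [7] or by letting the degrees grow (see [8] and the construction of Mergen discussed there). Here we keep the code and change the decoder.

We consider all estimators that are polynomials of limited degree in the syndrome, a standard class in the study of computational barriers [9]. Such a polynomial may involve every syndrome bit. Once its degree is a large multiple of $\ln N$, its monomials can follow cycles of the graph, so the optimality of BP on trees does not settle the question.

Several results are close to ours. Montanari and Wein [10] proved that message passing is optimal among polynomials of constant degree in rank-one matrix estimation. Sohn and Wein [11] found sharp thresholds at polynomial degree in several planted models, and [12] relates low-degree bounds in Gaussian models to the Franz–Parisi potential. Following Koehler and Mossel [13], Huang and Mossel [14] treated broadcasting on trees below the Kesten–Stigum bound, where polynomials of degree exponential in the depth have vanishing correlation with the root. In decoding, BP stops at a state that already carries information, and this state disappears discontinuously. We know of no earlier bound that matches such a state for sparse-graph codes at polynomial degree.

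For regular checks and bounded bit degrees, we show that polynomials of degree $N^c$ cannot beat BP with a small fraction of revealed bits, where $c>0$ depends on that fraction (Theorem 1). For nondegenerate constructions, the revealed bits are worth no more than an arbitrarily small improvement of the bias and the noise level (Theorem 2). The two theorems locate the low-degree threshold on the spinodal line (Corollary 3).

The proof constructs side information that tells no more about a bit than the helped BP decoder knows, yet makes that bit *exactly* independent of any $N^c$ syndrome bits. Bounded indistinguishability and its linear-programming dual are standard tools for approximate degree, as is the idea of composing them [15, 16]. The use of sparse observations at the leaves recalls robust reconstruction [17]. The main new step is Proposition 6, which doubles the order of independence with no net gain of information. Section 6 also uses a differential inequality in the manner of Aizenman and Grimmett [18].

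These are lower bounds for a class of decoders, not for all efficient algorithms. The exponent $c$ is not explicit, and we do not bound the sign of an unbounded polynomial.

Section 2 defines the codes and decoders, and Section 3 states the results. Section 4 constructs the side information on trees, and Section 5 transfers it to the code. Section 6 treats the spinodal point, and Section 7 concludes.

## 2. Irregular MN codes

We use the $\pm1$ representation. There are $N$ message bits $\xi_j$ and $M$ noise bits $\zeta_l$, all independent, with
$$P(\xi_j=-1)=p,\qquad P(\zeta_l=-1)=f,\qquad 0<p,f\le \tfrac12 .$$
Each of $M$ checks contains $K\ge1$ message bits and $L\ge2$ noise bits. The decoder receives the syndrome
$$\mathcal J_\mu=\prod_{j\in\mu}\xi_j\prod_{l\in\mu}\zeta_l .$$

Bits have a type $\tau\in\{\mathrm s,\mathrm n\}$, for signal or noise. Their degrees lie between $2$ and a constant $d_{\max}$. The empirical degree law of type $\tau$ is within $O(N^{-1/3})$ of a fixed law $\mathcal P_\tau$, and we put $\lambda_\tau(d)\propto d\,\mathcal P_\tau(d)$. The sockets of each type are matched uniformly at random. Since we decode from the syndrome, we do not require the noise matrix to be invertible.

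Let $i$ be a uniformly chosen message bit. An *estimator of degree $D$* is a real polynomial $F(\mathcal J)$ of degree at most $D$, whose coefficients are arbitrary functions of the graph and of $i$. Define
$$\mathcal E_N(D)=\inf_F E(\xi_i-F)^2,\qquad m_N(D)=\sup_{|F|\le1}E[\xi_iF].$$

The quantity $m_N(D)$ bounds the magnetisation of any algorithm that knows the code, has unlimited computing time, and adaptively reads $D$ syndrome bits to decide on $\xi_i$. It also covers $D/2$ quantum queries. In both cases the expected output is a polynomial of degree at most $D$, bounded by one [19].

## 3. Belief propagation and low-degree decoders

### 3.1 Density evolution

The *reliability* of an observation $S$ of a uniform sign $X$ is $U=|E[X\mid S]|$. For a law $w$ of $U$ on $[0,1]$, put
$$\Lambda_r(w)=\int\frac{(U-r)_+}{1-r}\,dw,\qquad 0\le r<1 .$$
We write $w\preceq w'$ if $\Lambda_r(w)\le\Lambda_r(w')$ for every $r$. This is the degradation order, with $w'$ the more informative law [20, Ch. 4]. It is equivalent to the existence of a martingale coupling of the two symmetrised laws on $[-1,1]$ [21]. The atom $\operatorname{at}(w)=w(\{1\})=\lim_{r\uparrow1}\Lambda_r(w)$ is monotone in this order. Pairs of laws are compared componentwise.

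Let $c_{\mathrm s}$ and $c_{\mathrm n}$ be the point masses at $1-2p$ and $1-2f$. Let $\circledast$ denote the combination of conditionally independent symmetric observations of one sign.

Given bit-to-check laws $x=(x_{\mathrm s},x_{\mathrm n})$, a check sends to a bit of type $\tau$ the product of the independent reliabilities on its other $K+L-1$ sockets. Call the law of this product $y_\tau$. One iteration of BP, and the final decision on a message bit, are described by
$$(Tx)_\tau=\sum_d\lambda_\tau(d)\,c_\tau\circledast y_\tau^{\circledast(d-1)},\qquad Qx=\sum_d\mathcal P_{\mathrm s}(d)\,c_{\mathrm s}\circledast y_{\mathrm s}^{\circledast d}.$$
The equation $x=Tx$ is the saddle-point equation of [4], restricted to symmetric message laws. Both $T$ and $Q$ preserve the order and are weakly continuous, and monotone sequences of laws converge [20, Ch. 4].

Revealing a bit with probability $\varepsilon$ acts on laws by
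$$R_\varepsilon w=(1-\varepsilon)w+\varepsilon\delta_1 .$$
Let $x^\varepsilon$ be the limit of the iterates of $R_\varepsilon T$, started from no information. It is a fixed point, and by monotonicity
$$R_\varepsilon Tw\preceq w\quad\Longrightarrow\quad x^\varepsilon\preceq w. \tag{1}$$
The corresponding mean-square error and magnetisation are
$$\mathcal E^\varepsilon(p,f)=\int(1-U^2)\,d(Qx^\varepsilon),\qquad m^\varepsilon(p,f)=\int U\,d(Qx^\varepsilon).$$

Ordinary BP has $\varepsilon=0$. Its spinodal point is
$$f_s(p)=\sup\{f:\mathcal E^0(p,f)=0\},$$
with $\sup\emptyset=0$. It is nonincreasing in $p$.

### 3.2 Results

**Theorem 1.** *For every construction of Section 2, all $p,f$ and every $\varepsilon\in(0,1)$, there is $c>0$ such that*
$$\liminf_{N\to\infty}\mathcal E_N(N^c)\ge\mathcal E^\varepsilon(p,f),\qquad \limsup_{N\to\infty}m_N(N^c)\le m^\varepsilon(p,f).$$

To let $\varepsilon\to0$ we must control messages that are certain. The atoms $a=(a_{\mathrm s},a_{\mathrm n})$ evolve under $T$ by
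$$\Phi_\tau(a)=\sum_d\lambda_\tau(d)\big[1-(1-\hat a_\tau)^{d-1}\big],\qquad \hat a_{\mathrm s}=a_{\mathrm s}^{K-1}a_{\mathrm n}^L,\quad \hat a_{\mathrm n}=a_{\mathrm s}^Ka_{\mathrm n}^{L-1}.$$
We call a construction *nondegenerate* if $\Phi$ has no fixed point in $(0,1)^2$ at which the Jacobian $\Phi'$ has spectral radius exactly one. This condition does not involve $p$ or $f$. Lemma 7 shows that it holds for all regular and almost all irregular constructions.

**Theorem 2.** *For a nondegenerate construction and all $0<p'<p$, $0<f'<f$,*
$$\lim_{\varepsilon\downarrow0}\mathcal E^\varepsilon(p,f)\ge\mathcal E^0(p',f').$$

**Corollary 3.** *Let the construction be nondegenerate.*

*(i) If $f<f_s(p)$, then $\mathcal E_N(D_N)\to0$ whenever $D_N\to\infty$. If $f>f_s(p-)$, then for some $c>0$,*
$$\liminf\mathcal E_N(N^c)>0,\qquad \limsup m_N(N^c)<1 .$$
*The left limit $f_s(p-)$ equals $f_s(p)$ for all but countably many $p$.*

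*(ii) For almost every $(p,f)$, and every $D_N\to\infty$ with $D_N=N^{o(1)}$,*
$$\mathcal E_N(D_N)\to\mathcal E^0(p,f),\qquad m_N(D_N)\to m^0(p,f).$$

## 4. Side information on Tanner trees

### 4.1 Shields

We begin with a gauge transformation. Write $e_v$ for the true value of bit $v$, whether message or noise. Draw independent uniform signs $X_v$ and put
$$G_v=X_ve_v,\qquad z_\mu=\prod_{v\in\mu}X_v .$$
Then $G_v$ is an observation of $X_v$ through a binary symmetric channel, and $\mathcal J_\mu=z_\mu\prod_{v\in\mu}G_v$. Once $G_v$ is known, estimating $X_v$ is equivalent to estimating $e_v$.

The *random tree of depth $h$* has a root bit $o$ and $h$ further generations of bits. A bit of type $\tau$ at depth less than $h$ has $d-1$ child checks, with $d\sim\lambda_\tau$. The other $K+L-1$ bits of each such check belong to the next generation. The bits at depth $h$ are the *leaves*.

A *shield of order $D$* is a random variable $S$, generated from the tree, the $X_v$, the $G_v$ and fresh randomness, with two properties:

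1. $S$ determines the tree and all its $G_v$ and $z_\mu$.
2. Given $S$, the sign $X_o$ is independent of $X_W=(X_v)_{v\in W}$, for every set $W$ of at most $D$ leaves.

Its *strength* is the law of $|E[X_o\mid S]|$. We say that $(h,D,w)$ is *attained* if, for each root type $\tau$, the tree of depth $h$ has a shield of order $D$ and strength $w_\tau$.

**Lemma 4.** *If $(h,D,w)$ is attained and $w\preceq w'$, then $(h,D,w')$ is attained.*

*Proof.* Put $V=E[X_o\mid S]$ and let $\sigma$ be an independent uniform sign. Let $\pi$ be a martingale kernel taking the law of $\sigma V$ to the symmetrisation of $w'_\tau$. Given $(S,\sigma,X_o)$, draw $V'$ from the probability measure
$$\frac{1+\sigma X_ov'}{1+X_oV}\,\pi(dv'\mid\sigma V).$$
By Bayes' formula, $E[X_o\mid S,\sigma,V']=\sigma V'$, and $|V'|$ has law $w'_\tau$.

The new variables depend on the old ones only through $(S,X_o)$. For $|W|\le D$, the law of $X_W$ given $(S,\sigma,V',X_o)$ therefore still depends on $S$ alone. ∎

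Now take an *upper tree* of depth $t\ge1$. At each of its leaves $v$, graft an independent tree carrying a shield $S_v$ of order $D$, with strengths given by the pair $w$. Let $O$ consist of the upper tree, its $G$ and $z$ variables, and all the $S_v$.

Given $O$, the law of the upper signs is proportional to
$$\prod_\mu\mathbf 1\Big\{\prod_{v\in\mu}X_v=z_\mu\Big\}\prod_v(1+V_vX_v). \tag{2}$$
Here $V_v=E[X_v\mid S_v]$ at a graft point, and $V_v=E[X_v\mid G_v]$ at the other upper bits. The support of (2) is an affine space over $\mathbb F_2$. Up to sign changes at the graft points, the distribution of this random posterior depends on the grafted shields only through $w$.

**Lemma 5.** *(a) $O$ is a shield of order $D$ and strength $T^tw$.*

*(b) Let $H$ be generated from $O$, the upper signs and fresh randomness. Suppose that, given $(O,H)$, the sign $X_o$ is independent of $X_v$ for each single graft point $v$. Then $(O,H)$ is a shield of order $2D+1$.*

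*Proof.* The observations below a check, together with its $z_\mu$, form a symmetric observation of the parent sign. Its reliability is the product of the children's reliabilities. Different checks are conditionally independent given the parent. This gives the strength.

Given $O$ and all upper signs, the grafted trees are independent, and the law of the one at $v$ depends only on $(S_v,X_v)$. If $W$ has at most $D$ leaves below $v$, the law of those leaves does not depend on $X_v$. This proves (a).

If $|W|\le2D+1$, at most one graft point $v$ has more than $D$ leaves of $W$ below it. The law of $X_W$ given $O$, $H$ and all upper signs then depends only on $(O,X_v)$. Averaging over $X_v$ proves (b). ∎

### 4.2 Doubling the order

Fix $\varepsilon\in(0,1)$ and put
$$b=x^\varepsilon,\qquad \rho=\varepsilon/2,\qquad x=R_\rho Tb .$$
Since $b=R_\varepsilon Tb$,
$$Tb\preceq x\preceq R_\rho x\preceq b. \tag{3}$$
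In particular $T^tb$ decreases to a limit $b^\infty$. Its atoms converge to those of $b^\infty$: one inequality follows from the order, and the other from weak convergence, because $\{1\}$ is closed.

Let $\theta>0$ be the minimum of $\rho[1-\Lambda_0((Tb)_\tau)]$ over the types with $(Tb)_\tau\ne\delta_1$. Put $\theta=1$ if there is no such type. We shall use the following fact twice.

> **(A)** Take an observation of strength $\preceq(Tb)_\tau$ and additionally reveal the sign, with a probability that is a function of the observation and has mean at most $\theta$. The new strength is $\preceq x_\tau$.

Indeed, this operation raises each $\Lambda_r$ by at most $\theta$. On the other hand, $R_\rho$ raises $\Lambda_r$ by $\rho(1-\Lambda_r)\ge\rho(1-\Lambda_0)$. If $(Tb)_\tau=\delta_1$ there is nothing to prove.

**Proposition 6.** *There is an integer $\ell$ such that, for all $h$ and $D$, if $(h,D,x)$ is attained then so is $(h+\ell,\,2D+1,\,x)$.*

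*Proof.* We graft shields of strength $x$ onto an upper tree of depth $\ell=t+s$. The bits at depth $t$ will be called *middle bits*. We choose $s$ in Step 1 and $t$ in Step 4. All choices are made for both types at once, and none depends on $h$ or $D$.

*Step 1: linear functions of the graft points fluctuate.*

Consider a middle bit $u$, the $s$ generations below it, and their observation $O_u$ as in (2). Its strength is $T^sx\preceq Tb$. Call $u$ *frozen* if $O_u$ determines $X_u$.

Let $B$ be the event that $u$ is not frozen, but $X_u$ is determined by $O_u$ and the signs of some set of at most two graft points. Suppose each graft point is revealed independently with probability $\rho$. On $B$, this freezes $u$ with probability at least $\rho^2$. By (3), for each type,
$$\rho^2P(B)\le\operatorname{at}(T^sR_\rho x)-\operatorname{at}(T^sx)\le\operatorname{at}(T^sb)-\operatorname{at}(T^{s+1}b).$$
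The right side tends to zero. Fix $s\ge1$ with $P(B)\le\theta/2$.

Now condition on an $O_u$ for which $u$ is not frozen and $B$ fails. For a real linear combination $\varphi$ of the graft signs below $u$, write
$$E[\varphi\mid X_u]=\text{const}+\alpha(\varphi)X_u .$$
Under the *uniform* law on the affine support of (2), $X_u$ is independent of every pair of graft signs, since no pair determines it. The first two moments of $\varphi$ under this law are therefore the same on the two halves $X_u=\pm1$ of the support. If $\varphi$ is constant on one half, it equals the same constant on the other, and so $\alpha(\varphi)=0$.

In finite dimension, a linear functional that vanishes on the kernel of a seminorm is bounded by a multiple of that seminorm. Hence, under the posterior (2),
$$E\big[\,|\varphi-E[\varphi\mid X_u]|\;\big|\;X_u=\pm1\big]\ge\kappa\,|\alpha(\varphi)|\quad\text{for all }\varphi\text{ and both signs}, \tag{4}$$
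with some $\kappa=\kappa(O_u)>0$.

Fix a constant $\kappa>0$ so small that the event "$u$ is not frozen and (4) fails" has probability at most $\theta$. On this event, reveal $X_u$. Call $u$ *good* if it is neither frozen nor revealed. By (A), the resulting strengths $w$ of the middle bits satisfy
$$T^{s+1}b\preceq w\preceq x. \tag{5}$$

From now on, $O$ includes these revealed signs. The root then has strength $T^tw\preceq Tb$.

*Step 2: a linear programme.*

Condition on $O$ and put $V=E[X_o\mid O]$. If $|V|=1$, the root is already independent of every graft sign, and we set $\omega=1$.

Otherwise, let $E_\pm$ denote expectation given $X_o=\pm1$. Let $\omega$ be the largest number for which there are functions $q_\pm$ of the upper signs, with values in $[0,1]$, satisfying
$$E_+q_+=E_-q_-=\omega,\qquad E_+[q_+X_v]=E_-[q_-X_v]\ \text{ at each graft point }v. \tag{6}$$
Take the optimiser of least norm, so that the choice is measurable.

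With probability $q_{X_o}$, announce "clean". Otherwise reveal $X_o$. By (6), the announcement "clean" leaves the posterior mean $V$ unchanged and makes $X_o$ independent of each $X_v$. Independence also holds when $X_o$ is revealed, which happens with conditional probability $1-\omega$.

By Lemma 5(b), we have constructed a shield of order $2D+1$. By (A) and Lemma 4, it remains to show that $E(1-\omega)\le\theta$ for large $t$.

Put $\chi(y)=\min(y,1)$. Linear-programming duality gives
$$2\omega=\inf_\varphi\{E_+(1-\varphi)_++E_-(1+\varphi)_+\},$$
where $\varphi$ runs over the real affine functions of the graft signs. Equivalently,
$$1-\omega=\tfrac12\sup_\varphi\{E_+\chi(\varphi)+E_-\chi(-\varphi)\}. \tag{7}$$

*Step 3: replacing $\varphi$ by a sparse sample.*

Let $\mathcal M$ denote the middle signs. Given $O$ and $\mathcal M$, the subtrees below the middle bits are independent of each other and of $X_o$. We can therefore write
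$$\varphi=g+Z,\qquad g=g_0+\sum_{u\text{ good}}\alpha_uX_u,\qquad Z=\sum_uZ_u ,$$
where the $Z_u$ are conditionally independent and centred. By (4), $E[|Z_u|\mid\mathcal M]\ge\kappa|\alpha_u|$ for good $u$.

Put $\sigma=(\sum\alpha_u^2)^{1/2}$ and $\sigma_0=16/\kappa$. Symmetrisation, Khintchine's inequality and convexity of the Euclidean norm give
$$E[|Z|\mid\mathcal M]\ge\tfrac14E\Big[\Big(\sum_uZ_u^2\Big)^{1/2}\Bigm|\mathcal M\Big]\ge\frac{\kappa\sigma}{4}.$$
Since $Z$ is centred, its positive and negative parts each have conditional mean at least $2\sigma/\sigma_0$.

Let $\bar g=g$ if $\sigma\le\sigma_0$, and $\bar g=(\sigma_0/\sigma)g$ otherwise. We claim that
$$E[\chi(\pm\varphi)\mid\mathcal M]\le\chi(\pm\bar g). \tag{8}$$
For $\sigma\le\sigma_0$ this is Jensen's inequality. For $\sigma>\sigma_0$, it suffices by symmetry to take the plus sign. There are three cases.

- If $\bar g\ge1$, the right side equals one.
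- If $\bar g\le0$, the left side is at most $g\le\bar g$.
- If $0<\bar g<1$, then $0<g<\sigma/\sigma_0$. Since $\chi(g+Z)\le1+g-(-Z)_+$, the left side is at most $1-\sigma/\sigma_0<0$.

Now let $I_u$ be independent Bernoulli$(\rho)$ variables on the middle bits. Replace each $X_u$ in $\bar g$ by $I_uX_u/\rho$ and call the result $\tilde g$. Given $\mathcal M$, it has mean $\bar g$ and variance at most $\sigma_0^2/\rho$.

For $A>0$, let $\psi$ clip its argument to $[-A-1,A+1]$. We have
$$\psi(\tilde g)\ge\chi(\bar g)+\min(\tilde g-\bar g,A),\qquad (y-A)_+\le \frac{y^2}{4A}.$$
Applying the same bounds to $-\tilde g$, we obtain
$$E[\pm\psi(\tilde g)\mid\mathcal M]\ge\chi(\pm\bar g)-\frac{\sigma_0^2}{4\rho A}. \tag{9}$$

Let $\Delta$ be the total variation distance between the laws of the sample $(I_u,I_uX_u)_u$ given $X_o=+1$ and given $X_o=-1$. As $\tilde g$ is a function of this sample,
$$E_+\psi(\tilde g)-E_-\psi(\tilde g)\le2(A+1)\Delta .$$
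Combining this with (7)–(9) gives
$$1-\omega\le(A+1)\Delta+\frac{\sigma_0^2}{4\rho A}. \tag{10}$$

*Step 4: the sparse sample is almost useless.*

Let $V'$ be the posterior mean of $X_o$ given $O$ and the sample. The laws of $|V|$ and $|V'|$ are $T^tw$ and $T^tR_\rho w$. By (3) and (5),
$$T^{t+s+1}b\preceq T^tw\preceq T^tR_\rho w\preceq T^tb .$$
As $t\to\infty$, both middle laws therefore converge to $b^\infty$, and their atoms converge to its atoms.

Bayes' formula gives $E[|V'-V|\mid O]=(1-V^2)\Delta$ when $|V|<1$. Since $E[V'\mid O]=V$,
$$E[(1-V^2)\Delta;\,|V|<1]\le(EV'^2-EV^2)^{1/2}\longrightarrow0 .$$
Weak convergence and convergence of the atoms also give, for $\eta>0$,
$$\limsup_{t\to\infty}P(1-\eta\le|V|<1)\le b_\tau^\infty([1-\eta,1)).$$
The right side vanishes as $\eta\downarrow0$. Since $\Delta\le1$, it follows that $E[\Delta;\,|V|<1]\to0$.

In (10), first choose $A$ so that the last term is at most $\theta/2$. Then choose $t$ so that $E(1-\omega)\le\theta$. ∎

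## 5. Error-correction: polynomials vs. belief propagation

*Proof of Theorem 1.* At depth zero, $G_o$ is a shield of order zero and strength $c_\tau\preceq x_\tau$. By Lemma 4 and Proposition 6,
$$(k\ell,\;2^k-1,\;x)$$
is attained for every $k$.

Graft these shields one generation below a message bit whose number of checks has law $\mathcal P_{\mathrm s}$. The proof of Lemma 5(a) gives a shield of order $2^k-1$ and strength $Qx\preceq Qx^\varepsilon$, on a tree of depth $h=k\ell+1$.

Put $B_0=d_{\max}(K+L)$ and $k=\lfloor\ln N/(4\ell\ln B_0)\rfloor$. Explore the graph from $i$ for $h$ generations, which takes $O(N^{1/4})$ steps. At each step, the chance of meeting an earlier node is $O(N^{-3/4})$, and the degree law differs from its limit by $O(N^{-1/3})$. The explored neighbourhood can thus be coupled to the random tree with failure probability $O(N^{-1/12})$.

Condition on the whole graph and on $i$. Suppose the neighbourhood is a tree that has positive probability under the limiting law. Generate its shield $S$, using only the variables in that tree and fresh randomness.

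Every syndrome bit of the tree is determined by $S$. Every other syndrome bit is determined by $S$, the signs of at most $K+L$ leaves, and the bits outside the tree. The outside bits are independent of $S$ and of all variables in the tree.

Fix $0<c<\ln2/(4\ell\ln B_0)$. For large $N$ we have $(K+L)N^c\le2^k-1$. Given $S$, any $N^c$ syndrome bits are then independent of $\xi_i=X_iG_i$. By linearity, every polynomial of degree at most $N^c$ satisfies
$$E[F\mid S,\xi_i]=E[F\mid S]. \tag{11}$$

Put $U=|E[\xi_i\mid S]|$. Jensen's inequality and (11) give
$$E(\xi_i-F)^2\ge E(\xi_i-E[F\mid S])^2\ge E(1-U^2).$$
If $|F|\le1$, then (11) also gives $E[\xi_iF]\le EU$.

On the exceptional neighbourhoods, use the trivial bounds $0$ and $1$. After averaging over the graph and $i$, the law of $U$ tends to $Qx\preceq Qx^\varepsilon$. This proves both claims. ∎

## 6. The spinodal point

A binary symmetric channel with positive noise never reveals a bit with certainty, so Theorem 2 does not follow from degradation alone. We compare both sides with a system in which some bits receive an extra observation of unbounded but finite log-likelihood ratio.

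### 6.1 Nondegenerate constructions

**Lemma 7.** *A construction is nondegenerate if each type has a single degree. For any $\lambda_{\mathrm n}$ and any finite set of at least two message degrees, it is nondegenerate for almost every $\lambda_{\mathrm s}$ on that set.*

The second case includes the two-level family of ordinary and elite bits studied in [4].

*Proof.* Let $a\in(0,1)^2$ be a fixed point of $\Phi$. In the regular case, $\Phi_\tau(a)$ is the mean of a fixed OR of ANDs of independent Boolean variables, each AND having at least two inputs. This function is not affine, so the Efron–Stein inequality is strict:
$$a_\tau(1-a_\tau)<\sum_{\tau'}\Phi'_{\tau\tau'}(a)\,a_{\tau'}(1-a_{\tau'}).$$
The spectral radius therefore exceeds one. This is a two-type form of an observation of Moore and Shannon [22].

In the irregular case, moving mass between two message degrees changes $\Phi_{\mathrm s}$ at a nonzero rate and leaves $\Phi_{\mathrm n}$ unchanged. Also $\partial\Phi_{\mathrm n}/\partial a_{\mathrm s}>0$. The map $(a,\lambda_{\mathrm s})\mapsto\Phi(a)-a$ is thus a submersion. By the parametric form of Sard's theorem, for almost every $\lambda_{\mathrm s}$ the matrix $I-\Phi'(a)$ is invertible at all fixed points in $(0,1)^2$. The spectral radius of a nonnegative matrix is an eigenvalue, so it cannot equal one. ∎

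### 6.2 Revealed bits and soft observations

Let $\nu$ be the reliability law under which $U^2$ has density $2(1-t)$ on $[0,1]$. It has no atom at one, its support reaches one, and
$$\int \frac{U^2}{1-U^2}\,d\nu=1 .$$
Give each bit, with probability $\gamma>0$, an extra observation with this law. Density evolution becomes
$$\tilde Tw=(1-\gamma)Tw+\gamma\,\nu\circledast Tw .$$
Let $\tilde x$ be its least fixed point.

**Lemma 8.** *For a nondegenerate construction and every $\gamma\in(0,1)$, we have $\lim_{\varepsilon\downarrow0}x^\varepsilon\preceq\tilde x$.*

*Proof.* The atoms $a$ of $\tilde x$ satisfy $a=\Phi(a)$. From the form of $\Phi$, either $a=(0,0)$, or $a=(1,1)$, or $a\in(0,1)^2$. The claim is trivial for $a=(1,1)$. In the other cases, we first show that $\Phi'(a)$ has spectral radius less than one.

At $(0,0)$ the Jacobian vanishes, because $K+L-1\ge2$. Suppose then that $a$ is interior and that the radius exceeds one. Take a tree of depth $h$, with observations of law $\tilde x$ at its leaves and the local observations defining $\tilde T$ elsewhere. Call a bit frozen if the observations in its subtree determine it.

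Call a child bit *tied* if it is not frozen, the other children of its check are frozen, and no other check below its parent bit has all its children frozen. The parent is then unfrozen, and the product of the two signs is known.

By Russo's formula, an unfrozen bit of type $\tau$ has on average
$$\Phi'_{\tau\tau'}(a)\,\frac{1-a_{\tau'}}{1-a_\tau}$$
tied children of type $\tau'$. The subtrees are independent once we condition on which children are frozen. Tied descendants therefore form a supercritical branching process with bounded offspring.

Hence, for some root type and with probability bounded below uniformly in $h$, the root is unfrozen and has a line of $h$ tied descendants. This event depends only on the tree and on which leaves are frozen. On it, the local observations along the line give $h$ independent informative observations of the root. The root's reliability then tends to one in probability while remaining below one.

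But the law of that reliability is $\tilde x_\tau$ for every $h$, and $\tilde x_\tau([1-\eta,1))\to0$ as $\eta\downarrow0$. This is a contradiction. By nondegeneracy, the radius is less than one.

Put $v=(I-\Phi'(a))^{-1}(1,1)^{\mathsf T}$, which is a positive vector. Write $\tilde x_\tau=a_\tau\delta_1+(1-a_\tau)x_\tau^\circ$ and, for small $\sigma>0$, define
$$w^\sigma_\tau=(a_\tau+\sigma v_\tau)\delta_1+(1-a_\tau-\sigma v_\tau)x^\circ_\tau .$$
Since $T$ is polynomial in its input laws,
$$Tw^\sigma=T\tilde x+\sigma\dot w+O(\sigma^2)$$
in total variation. Here $\dot w_\tau$ is a finite signed measure with $\dot w_\tau(\{1\})=(\Phi'(a)v)_\tau=v_\tau-1$. Thus, uniformly in $r$,
$$\Lambda_r(w_\tau^\sigma)-\Lambda_r((Tw^\sigma)_\tau)=\big[\Lambda_r(\tilde x_\tau)-\Lambda_r((T\tilde x)_\tau)\big]+\sigma\big[v_\tau(1-\Lambda_r(x_\tau^\circ))-\Lambda_r(\dot w_\tau)\big]+O(\sigma^2). \tag{12}$$

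The first bracket is continuous in $r$ and strictly positive for $r<1$. Indeed, $\tilde x=\tilde T\tilde x$, and an observation with law $\nu$ can move any posterior mean in $(-1,1)$ arbitrarily close to either endpoint. Jensen's inequality for $(|V|-r)_+$ is therefore strict.

The second bracket is bounded and tends to one as $r\uparrow1$. Choose $r_0<1$ beyond which it is at least $1/2$. On $[0,r_0]$ the first bracket has a positive minimum. For small $\sigma$, (12) is consequently at least $\sigma/4$ for all $r$.

It follows that $R_{\sigma/4}Tw^\sigma\preceq w^\sigma$. By (1), $x^{\sigma/4}\preceq w^\sigma$. Let $\sigma\downarrow0$. ∎

### 6.3 Soft observations and a better channel

*Proof of Theorem 2.* Take a tree of depth $h$ whose root is a message bit with degree law $\mathcal P_{\mathrm s}$. Give each bit a binary symmetric observation of squared reliability $q_\tau$ and, with probability $\gamma\le1/2$, an extra observation of law $\nu$. Let $\phi_h(q,\gamma)$ be the mean squared reliability of the root.

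Consider any observations $O$ and a bit $v$. Put $n_v=E[X_v\mid O]$ and $\Gamma_v=\operatorname{Cov}(X_o,X_v\mid O)$. A further binary symmetric observation of $X_v$, of squared reliability $q$, raises the root's conditional mean squared reliability by
$$\frac{q\,\Gamma_v^2}{1-qn_v^2}. \tag{13}$$
This follows by linear regression on the new binary variable.

Give each bit its own parameters $q_v$ and $\gamma_v$. Let $O$ contain everything except the ordinary observation at $v$. Differentiating (13), for a fixed tree,
$$\frac{\partial\phi_h}{\partial q_v}\ge E\,\Gamma_v^2 .$$

Restoring the ordinary observation, of reliability $u=\sqrt{q_v}$, multiplies $\Gamma_v$ by
$$\frac{1-u^2}{(1\pm un_v)^2}\le\frac{1+u}{1-u}.$$
The derivative in $\gamma_v$ is the mean gain from the extra observation, conditional on its being absent. Integrating (13) against $\nu$ gives
$$\frac{\partial\phi_h}{\partial\gamma_v}\le\frac1{1-\gamma}\Big(\frac{1+u}{1-u}\Big)^2E\,\Gamma_v^2 .$$

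Let $q$ and $q'$ correspond to $(p,f)$ and $(p',f')$. On the segment between them, all ordinary reliabilities are bounded away from one. Summing over $v$ and averaging over the tree,
$$\partial_\gamma\phi_h\le C_0\,(\partial_{q_{\mathrm s}}+\partial_{q_{\mathrm n}})\phi_h,$$
with $C_0$ independent of $h$.

Choose $0<\gamma\le1/2$ with $C_0\gamma\le\min_\tau(q'_\tau-q_\tau)$. Then $\phi_h$ is nondecreasing along the segment from $(q,\gamma)$ to $(q',0)$. Letting $h\to\infty$,
$$\int U^2\,d(Q\tilde x)\le\lim_h\phi_h(q,\gamma)\le\lim_h\phi_h(q',0)=1-\mathcal E^0(p',f').$$
Lemma 8 completes the proof. ∎

*Proof of Corollary 3.* A fixed number of BP iterations reads a bounded number of syndrome bits. The resulting posterior mean, and its sign, are polynomials of bounded degree. For every $D_N\to\infty$, local convergence therefore gives
$$\limsup\mathcal E_N(D_N)\le\mathcal E^0(p,f),\qquad\liminf m_N(D_N)\ge m^0(p,f). \tag{14}$$
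This proves the first claim of (i).

If $f>f_s(p-)$, there are $p'<p$ and $f'<f$ with $\mathcal E^0(p',f')>0$. By Theorem 2, $Qx^\varepsilon\neq\delta_1$ for some $\varepsilon>0$, and Theorem 1 gives the second claim. The last claim of (i) holds because $f_s$ is monotone.

For (ii), note that $\mathcal E^0$ is monotone along each line of slope one in the $(p,f)$ plane. It is continuous along such a line outside a countable set. At a continuity point, Theorem 2 gives $\mathcal E^\varepsilon\to\mathcal E^0$. The laws $Qx^0\preceq\lim_{\varepsilon\downarrow0} Qx^\varepsilon$ then have equal second moments, so the martingale coupling shows that they coincide. Thus $m^\varepsilon\to m^0$ as well.

Since $D_N=N^{o(1)}$, Theorem 1 applies for every $\varepsilon>0$. Letting $\varepsilon\downarrow0$ gives the reverse of (14). ∎

## 7. Conclusions

For nondegenerate MN constructions with regular checks and bounded bit degrees, the spinodal line of [4] is the phase boundary for estimators of small polynomial degree in the syndrome. Beyond it, for almost every bias and noise level, the suboptimal state found by BP gives the exact performance of the best estimator of growing degree $N^{o(1)}$.

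The bounds apply in a region where the message is recoverable. Take the regular construction with $K=L=3$ and message degree $C\ge4$. If $3/C<1-H_2(f)$, with $H_2$ the binary entropy, optimal decoding recovers an unbiased message with probability tending to one [3, Theorem 1]. A bias can only help, since it amounts to the side information $G$.

BP nevertheless fails at every noise level if $1-2p<1/(4(C-1))$. To see this, reveal all noise bits and replace the message prior by a revelation with probability $1-2p$, which is more informative. The known fraction of bit-to-check messages then obeys
$$a_{t+1}\le1-2p+(C-1)a_t^2,$$
and stays below $2(1-2p)$. Corollary 3(i) therefore applies throughout this region.

Our exponent $c$ is limited by the size of a tree-like neighbourhood. Whether the same bounds hold at every degree $o(N)$ remains open, as does the need for nondegeneracy in Theorem 2.

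## References

[1] D. J. C. MacKay, Good error-correcting codes based on very sparse matrices, *IEEE Trans. Inf. Theory* **45** (1999) 399.

[2] Y. Kabashima, T. Murayama and D. Saad, Typical performance of Gallager-type error-correcting codes, *Phys. Rev. Lett.* **84** (2000) 1355.

[3] K. Kasai, MacKay–Neal codes achieve capacity under MAP decoding, arXiv:2610.10277.

[4] R. Vicente, D. Saad and Y. Kabashima, Statistical physics of irregular low-density parity-check codes, arXiv:cond-mat/9908358.

[5] S. Franz, M. Leone, A. Montanari and F. Ricci-Tersenghi, Dynamic phase transition for decoding algorithms, *Phys. Rev. E* **66** (2002) 046120.

[6] G. Migliorini and D. Saad, Finite-connectivity spin-glass phase diagrams and low density parity check codes, arXiv:cond-mat/0507458.

[7] K. Kasai, Spatially coupled MacKay–Neal codes achieve capacity on BMS channels at fixed degrees, arXiv:2609.15526.

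[8] S. Kudekar and R. Urbanke, Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation, arXiv:2612.39978.

[9] T. Schramm and A. S. Wein, Computational barriers to estimation from low-degree polynomials, *Ann. Statist.* **50** (2022) 1833.

[10] A. Montanari and A. S. Wein, Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation, arXiv:2212.06996.

[11] Y. Sohn and A. S. Wein, Sharp phase transitions in estimation with low-degree polynomials, *Proc. STOC* (2025).

[12] K. Tsirkas, L. Wang and I. Zadik, The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds, arXiv:2603.20070.

[13] F. Koehler and E. Mossel, Reconstruction on trees and low-degree polynomials, *Proc. NeurIPS* (2022).

[14] H. Huang and E. Mossel, Optimal low degree hardness for broadcasting on trees, *Proc. COLT* (2025).

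[15] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson, Bounded indistinguishability and the complexity of recovering secrets, *Proc. CRYPTO* (2016).

[16] M. Bun and J. Thaler, Approximate degree in classical and quantum computing, *Found. Trends Theor. Comput. Sci.* **15** (2022).

[17] S. Janson and E. Mossel, Robust reconstruction on trees is determined by the second eigenvalue, *Ann. Probab.* **32** (2004) 2630.

[18] M. Aizenman and G. Grimmett, Strict monotonicity for critical points in percolation and ferromagnetic models, *J. Stat. Phys.* **63** (1991) 817.

[19] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, Quantum lower bounds by polynomials, *J. ACM* **48** (2001) 778.

[20] T. Richardson and R. Urbanke, *Modern Coding Theory* (Cambridge University Press, 2008).

[21] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* **36** (1965) 423.

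[22] E. F. Moore and C. E. Shannon, Reliable circuits using less reliable relays, *J. Franklin Inst.* **262** (1956) 191.
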